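# A Short Proof of the Limiting SCORE Allocation for Bi-objective Ranking and Selection

Claude

*Autonomous unpublished manuscript*

In bi-objective ranking and selection, a simulation budget is divided among finitely many systems in order to identify those with non-dominated mean vectors, called the Pareto systems. The main theorem of Feldman and Hunter [2018] describes the rate-optimal division when the Pareto systems are fixed and the number of non-Pareto systems grows. It assumes bivariate normal rate functions, bounded means, uniformly bounded and nondegenerate covariances, and conditions that separate the non-Pareto systems from the Pareto systems and spread their binding constraints over all of them. We give a short proof under the same assumptions. A two-sided bound from the Cauchy–Schwarz inequality reduces the theorem to the vanishing of one ratio, and the sum of the optimality conditions of the Pareto systems makes that ratio vanish. The rates are never computed in closed form, and the convergence is uniform over the non-Pareto systems. We also recover the companion results on the orders of the allocations and on the redundancy of the constraints between Pareto systems.

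CCS Concepts: • **Mathematics of computing → Probability and statistics**; • **Computing methodologies → Simulation theory**

Additional Key Words and Phrases: ranking and selection, Pareto set, optimal budget allocation

## 1 INTRODUCTION

Ranking and selection (R&S) is the problem of choosing among finitely many systems whose performance must be estimated by simulation. With two objectives, the aim is to find the systems that no other system dominates. Under a fixed division of the simulation budget and suitable tail conditions, the probability of misclassifying a system decays exponentially in the budget. Following Glynn and Juneja [2004], one seeks the division with the largest exponent.

Feldman and Hunter [2018], henceforth FH, express this exponent as a minimum of rates. Most of the rates compare a non-Pareto system with a *phantom Pareto system*, a corner of the staircase formed by the Pareto means. Their main result, Theorem 4.8 of FH, concerns normal rate functions and a growing collection of non-Pareto systems that satisfies the boundedness, separation, and evenness conditions in §2.3. It states that, at the optimal allocation, these rates behave in the limit as though the Pareto means were known. Each non-Pareto system then receives a share inversely proportional to its *score*, a squared standardized distance to the staircase. This is the basis of the Sampling Criteria for Optimization using Rate Estimators (SCORE) allocation.

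### 1.1 Questions Answered

The proof in FH solves the inner minimization problem in three cases, derives four two-sided estimates from the solutions, and then establishes a ten-part theorem on the orders of the primal and dual variables. It occupies their Appendices D–J. Our first question is, *how little must one know about the rates to identify their limit?*

Two facts suffice. First, each rate lies between its limiting form and a harmonic correction of that form (Lemma 3.1). Second, whenever the most likely misclassification moves a Pareto system, the *total* movement of the Pareto systems has an explicit lower bound (Lemma 3.2). Adding the optimality conditions of all Pareto systems bounds a weighted sum of these squared movements from above. As the number of terms grows, the two bounds force every Pareto allocation to be large relative to the optimal rate, which proves the theorem. Because the conditions are added, we never compare one Pareto allocation with another or determine the order of the optimal rate. Appendices A–D contain the entire argument.

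Our second question is, *do the other limiting results of FH follow as well?* Under their assumptions, they do. Table 1 gives the correspondence.

Table 1. Results of FH and their counterparts. Every row uses Assumptions 5–8, and FH use all of Assumption 9 in every row.

| Conclusion | FH | This paper | Evenness condition used here |
|---|---|---|---|
| Limit of the rates (main result) | Theorem 4.8 | Theorem 4.1 | Assumption 9′ |
| Allocation by scores | Theorem 4.9 | Corollary 4.2 | Assumption 9′ |
| Order of the Pareto allocations | Theorem 4.11 | Theorem 4.3 | Assumption 9(c) |
| Redundancy of exclusion constraints | Theorem 4.12 | Theorem 4.4 | Assumption 9′ |

### 1.2 Other Relevant Work

The closest work is FH, from which we take the model, the assumptions, and the limiting statements. We know of no other proof of their theorem. Closed-form allocations obtained by letting the number of systems grow appear earlier in Pujowidianto et al. [2012] and Pasupathy et al. [2015], for one objective with stochastic constraints. Applegate et al. [2020] develop SCORE allocations for three or more objectives.

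Several ingredients below are also known. The balance condition between a best system and its competitors is due to Glynn and Juneja [2004]. Using it to show that the best system receives far more samples than any one competitor is the idea behind Pasupathy et al. [2015] and FH. Our Lemma 3.3 is a form of the optimality conditions in Theorem 4.3 of FH, and we derive it again. Eliminating the Pareto variables by squared positive parts, as in (2), is done by crepon et al. [2024] for identity covariances, for computational purposes. For one normal objective, Barrier et al. [2022] give non-asymptotic bounds on the optimal proportions. Our contribution is the pair of estimates in Lemmas 3.1 and 3.2 and the way they are combined.

## 2 PROBLEM SETTING AND FORMULATION

This section fixes the optimization problems, the notation, and the hypotheses. The proofs are in the appendices, and none relies on a result of FH.

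### 2.1 Problem Statement

System $k$ has mean $\mu_k=(g_k,h_k)$ and positive definite covariance matrix $\Sigma_k$, with variances $\sigma_{g_k}^2,\sigma_{h_k}^2$ and correlation $\rho_k$. Its joint and marginal rate functions are

$$I_k(v)=\tfrac12(v-\mu_k)^\intercal\Sigma_k^{-1}(v-\mu_k),\qquad J_k(x)=\frac{(x-g_k)^2}{2\sigma_{g_k}^2},\qquad K_k(y)=\frac{(y-h_k)^2}{2\sigma_{h_k}^2}.$$

Both objectives are minimized. The Pareto systems $\mathcal P=\{1,\dots,p\}$ satisfy $g_1<\dots<g_p$ and $h_1>\dots>h_p$. The set $\mathcal P^c$ of non-Pareto systems consists of the first $m$ terms of a fixed sequence of systems, each dominated by a member of $\mathcal P$. We call $m$ the *stage*.

Put $g_{p+1}=h_0=\infty$. For $\ell\in\{0,\dots,p\}$, phantom $\ell$ is the point $q_\ell=(g_{\ell+1},h_\ell)$. Given a nonnegative vector $\alpha=(\alpha_k)$, the rate associated with $j\in\mathcal P^c$ appearing to dominate phantom $\ell$ is

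$$R_{j\ell}(\alpha)=\inf_{x\le x',\ y\le y'}\ \alpha_jI_j(x,y)+\alpha_{\ell+1}J_{\ell+1}(x')+\alpha_\ell K_\ell(y').\tag{1}$$

The term and constraint involving $x'$ are omitted when $\ell=p$, and those involving $y'$ are omitted when $\ell=0$. The main theorem concerns

$$\text{Problem }\widetilde Q:\quad\text{maximize }z\ \text{ s.t. }\ R_{j\ell}(\alpha)\ge z\ \text{ for all }j,\ell,\qquad\textstyle\sum_k\alpha_k=1,\quad\alpha\ge0.$$

Problem $Q$ has the additional *exclusion constraints*

$$R^{\mathrm{MCE}}_{ii'}(\alpha):=\inf_{v'\le v}\ \alpha_iI_i(v)+\alpha_{i'}I_{i'}(v')\ \ge\ z\qquad\text{for distinct }i,i'\in\mathcal P.$$

FH identify Problem $Q$ with maximizing the decay rate of the misclassification probability. This interpretation motivates the two problems but plays no part in our proofs.

### 2.2 Terminology and Notational Conventions

The indices $i$, $j$, and $\ell$ range over Pareto systems, non-Pareto systems, and phantoms, respectively. Vector inequalities and positive parts $(\cdot)_+$ are taken by coordinate, and $|d|$ is the Euclidean norm of a vector $d$. All limits are as $m\to\infty$. Define

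$$\mathbb S_{j\ell}=\inf_{w\le q_\ell}I_j(w),\qquad\mathbb S_j=\min_\ell\mathbb S_{j\ell},\qquad t(\alpha)=\min_{i\in\mathcal P}\alpha_i.$$

The number $\mathbb S_j$ is the score of $j$. Neither $\mathbb S_{j\ell}$ nor $\mathbb S_j$ depends on $m$.

At each stage, fix an optimal solution $(\tilde\alpha,\tilde z)$ of Problem $\widetilde Q$ and optimal dual variables $\lambda_{j\ell}\ge0$ for its rate constraints. These exist by Lemma 3.3. Constraint $(j,\ell)$ is *tight* if $R_{j\ell}(\tilde\alpha)=\tilde z$. It *displaces* Pareto system $i\in\{\ell,\ell+1\}$ if the term of system $i$ in (1) is positive at the minimizer for $\alpha=\tilde\alpha$.

### 2.3 Assumptions

We keep the numbering of FH for ease of comparison. Assumptions 5–8 are in force throughout, with constants that do not depend on $m$.

**Assumption 5.** *All means lie in one compact set, whose diameter we denote by $D$.*

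**Assumption 6.** *The rate functions are the quadratics in §2.1, and the eigenvalues of every $\Sigma_k$ lie in $[c_a,c_b]$, where $0<c_a<1<c_b<\infty$.*

**Assumption 7.** *There is $\epsilon>0$ such that, for every $j\in\mathcal P^c$, (a) $|g_j-g_i|>\epsilon$ and $|h_j-h_i|>\epsilon$ for all $i\in\mathcal P$, and (b) for $1\le\ell\le p-1$,*

$$\Big|\frac{h_j-h_\ell}{\sigma_{h_j}}-\rho_j\frac{g_j-g_{\ell+1}}{\sigma_{g_j}}\Big|>\epsilon,\qquad\Big|\frac{g_j-g_{\ell+1}}{\sigma_{g_j}}-\rho_j\frac{h_j-h_\ell}{\sigma_{h_j}}\Big|>\epsilon.$$

**Assumption 8.** *For each $i\in\mathcal P$, some $j\in\mathcal P^c$ has $h_j\le h_{i-1}$ or $g_j\le g_{i+1}$.*

Assumption 6 places every variance in $[c_a,c_b]$. We use the constants

$$b=\frac{\epsilon^2}{2c_b},\qquad B=\frac{D^2}{2c_a},\qquad\gamma=\frac{c_b}{c_a}.$$

The last assumption requires a definition.

*Definition 2.1.* Phantom $\ell^*(j)$ is *primary* for $j$ if $\lambda_{j\ell^*(j)}>0$ at every stage at which $j$ is present, and $\lambda_{j\ell}/\lambda_{j\ell^*(j)}\to0$ for each $\ell\ne\ell^*(j)$. The set $\mathcal P^c(i)$ consists of the $j\in\mathcal P^c$ that have a primary phantom and for which constraint $(j,\ell^*(j))$ displaces $i$ at every stage at which $j$ is present.

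The limit in this definition is for fixed $j$, and no uniformity in $j$ is assumed.

**Assumption 9.** *(a) Every non-Pareto system has a primary phantom. (b) For each $i$, the system $j$ in Assumption 8 can be chosen in $\mathcal P^c(i)$. (c) There is $\kappa>0$ such that $|\mathcal P^c(i)|\ge\kappa m$ for all $i$ at every stage.*

We never use parts (a) and (b). For the main theorem, the following consequence of part (c) is enough.

**Assumption 9′.** *For each $i\in\mathcal P$, $|\mathcal P^c(i)|\to\infty$.*

*Remark 1.* Definition 2.1 requires $j$ to bind with $i$ *through its primary phantom*. FH say this in the sentence that explains their definition of $\mathcal P^c(i)$, and they use it in their inequality (41). Their displayed formula, taken alone, would allow the binding to occur through another phantom. Appendix G shows that the theorem is false under that looser reading.

## 3 CHARACTERIZATION OF THE OPTIMAL BUDGET ALLOCATION

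We first estimate a single rate at an arbitrary positive allocation. We then record the optimality conditions for Problem $\widetilde Q$.

### 3.1 Properties of the Rates

For fixed $v=(x,y)$, the best choices in (1) are $x'=\max(x,g_{\ell+1})$ and $y'=\max(y,h_\ell)$. Thus $R_{j\ell}(\alpha)=\inf_{v\in\mathbb R^2}F_{j\ell}(\alpha,v)$, where

$$F_{j\ell}(\alpha,v)=\alpha_jI_j(v)+\alpha_{\ell+1}\frac{d_1^2}{2\sigma_{g_{\ell+1}}^2}+\alpha_\ell\frac{d_2^2}{2\sigma_{h_\ell}^2},\qquad d=(v-q_\ell)_+.\tag{2}$$

If a coordinate of $q_\ell$ is infinite, the corresponding coordinate of $d$ is zero, and any term containing it is read as zero.

When all entries of $\alpha$ are positive, $F_{j\ell}(\alpha,\cdot)$ is differentiable and strongly convex, so it has a unique minimizer $v$. Write $u=-\nabla I_j(v)=\Sigma_j^{-1}(\mu_j-v)$. At the minimizer,

$$u_1=\frac{\alpha_{\ell+1}}{\alpha_j}\frac{d_1}{\sigma_{g_{\ell+1}}^2},\qquad u_2=\frac{\alpha_\ell}{\alpha_j}\frac{d_2}{\sigma_{h_\ell}^2}.\tag{3}$$

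System $\ell+1$ is displaced exactly when $d_1>0$, and system $\ell$ exactly when $d_2>0$. The next two lemmas hold for every positive vector $\alpha$, whether or not its entries sum to one.

**Lemma 3.1.** *Under Assumptions 5–7, $b\le\mathbb S_{j\ell}\le B$ and*

$$\frac{\mathbb S_{j\ell}}{1/\alpha_j+\gamma/t(\alpha)}\le R_{j\ell}(\alpha)\le\alpha_j\mathbb S_{j\ell}.$$

*In particular, the minimizer $v$ of (2) satisfies $I_j(v)\le B$.*

**Lemma 3.2.** *Under Assumptions 6 and 7, if $d_s>0$ at the minimizer of (2) for some $s\in\{1,2\}$, then $u_s+|d|\ge\epsilon/\gamma$.*

Together with (3), Lemma 3.2 says that the total displacement $|d|$ can be small only if each displaced system has a much larger allocation than $j$.

*Remark 2.* FH bound each of the two Pareto terms from below separately. To do so, their §H.3.2 bounds an allocation-weighted version of the expression in Assumption 7(b) away from zero, although the assumption is stated without the weight. Working with $|d|$ lets us use Assumption 7(b) as stated.

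### 3.2 Properties of Problem $\widetilde Q$

Let $v_{j\ell}$ and $d_{j\ell}$ denote the minimizer and its displacement in (2) at $\alpha=\tilde\alpha$. Since $F_{j\ell}$ is linear in the allocation, the stationarity conditions form one linear identity.

**Lemma 3.3.** *Under Assumptions 5–8, Problem $\widetilde Q$ has optimal primal and dual solutions. For any such pair, $\tilde z>0$, every $\tilde\alpha_k$ is positive, $\sum_{j,\ell}\lambda_{j\ell}=1$, every constraint with $\lambda_{j\ell}>0$ is tight, and*

$$\sum_{j,\ell}\lambda_{j\ell}F_{j\ell}(\beta,v_{j\ell})=\tilde z\sum_k\beta_k\qquad\text{for every vector }\beta.\tag{4}$$

Taking $\beta$ to be the indicator of $\{j\}$, and then the indicator of $\mathcal P$, gives

$$\sum_\ell\lambda_{j\ell}I_j(v_{j\ell})=\tilde z\quad\text{for each }j,\qquad\qquad\sum_{j,\ell}\lambda_{j\ell}|d_{j\ell}|^2\le2pc_b\tilde z.\tag{5}$$

The first equation shows that each $j$ has a positive dual variable. Hence

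$$\min_\ell R_{j\ell}(\tilde\alpha)=\tilde z\qquad\text{for each }j.\tag{6}$$

## 4 LIMITING APPROXIMATION TO THE OPTIMAL ALLOCATION

We now let $m$ grow. The error in the approximation is controlled by the single ratio

$$\eta=\frac{\gamma\,\tilde z}{b\,t(\tilde\alpha)}.$$

### 4.1 Allocation to Non-Pareto Systems

The following is the main theorem of FH, with an explicit error bound.

**Theorem 4.1.** *Under Assumptions 5–8, at every stage and for all $j$ and $\ell$,*

$$(1-\eta)\,\mathbb S_{j\ell}\le\frac{R_{j\ell}(\tilde\alpha)}{\tilde\alpha_j}\le\mathbb S_{j\ell}.\tag{7}$$

*If Assumption 9′ also holds, and in particular if Assumption 9 holds, then $\eta\to0$. In that case,*

$$\max_{j\in\mathcal P^c,\ 0\le\ell\le p}\ \Big|\frac{R_{j\ell}(\tilde\alpha)}{\tilde\alpha_j}-\inf_{x\le g_{\ell+1},\ y\le h_\ell}I_j(x,y)\Big|\ \le\ B\eta\ \to\ 0.$$

Minimizing (7) over $\ell$ and using (6) gives

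$$(1-\eta)\,\mathbb S_j\le\tilde z/\tilde\alpha_j\le\mathbb S_j.\tag{8}$$

Since all scores lie in $[b,B]$, comparing (8) for two systems proves the SCORE rule.

**Corollary 4.2.** *Under Assumptions 5–8 and 9′,*

$$\max_{j,j'\in\mathcal P^c}\Big|\frac{\tilde\alpha_{j'}}{\tilde\alpha_j}-\frac{\mathbb S_j}{\mathbb S_{j'}}\Big|\to0.$$

### 4.2 Allocation to Pareto Systems

In FH, order estimates for the allocations precede the main theorem. Here they follow from it, by comparing the optimal allocation with one explicit feasible allocation.

**Theorem 4.3.** *Under Assumptions 5–8 and 9(c), uniformly in $i\in\mathcal P$ and $j\in\mathcal P^c$,*

$$\tilde z=\Theta(1/m),\qquad\tilde\alpha_j=\Theta(1/m),\qquad\tilde\alpha_i=\Theta(1/\sqrt m).$$

*Consequently, the errors in Theorem 4.1 and Corollary 4.2 are $O(1/\sqrt m)$.*

### 4.3 Equivalence of Problems $Q$ and $\widetilde Q$

The exclusion rates are at least a constant multiple of $t(\tilde\alpha)$. Theorem 4.1 therefore makes the exclusion constraints slack once $m$ is large.

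**Theorem 4.4.** *Under Assumptions 5–8 and 9′, for all sufficiently large $m$, $\tilde\alpha$ is the unique optimal allocation of both Problem $\widetilde Q$ and Problem $Q$.*

## 5 CONCLUDING REMARKS

Under the assumptions of FH, the SCORE limit follows from the single fact that $\tilde z/t(\tilde\alpha)\to0$. Bound (7) needs no form of Assumption 9, so it also limits the error of the approximation in a given finite problem. Assumption 9′, like Assumption 9, is a condition on the dual solutions and not directly on the means and covariances. We have not studied which ways of generating systems satisfy it, nor have we treated non-quadratic rate functions.

## SUPPLEMENTARY MATERIALS

Appendices A–D prove the main theorem. Appendices E and F prove the companion results, and Appendix G supports Remark 1.

## A PROOF OF LEMMA 3.1

The quadrant $\{w\le q_\ell\}$ contains a Pareto mean, namely $\mu_\ell$ if $\ell\ge1$ and $\mu_1$ if $\ell=0$. Hence $\mathbb S_{j\ell}\le B$. Let $i\in\mathcal P$ dominate $j$. By Assumption 7(a), $g_j>g_{\ell+1}+\epsilon$ if $i\ge\ell+1$, and $h_j>h_\ell+\epsilon$ if $i\le\ell$. Thus $\mu_j$ is at distance at least $\epsilon$ from the quadrant, and $\mathbb S_{j\ell}\ge b$.

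Restricting (2) to $v\le q_\ell$ gives $R_{j\ell}(\alpha)\le\alpha_j\mathbb S_{j\ell}$. At the minimizer, therefore, $I_j(v)\le R_{j\ell}(\alpha)/\alpha_j\le B$.

For the lower bound, write $t=t(\alpha)$ and use the norm $\|w\|=(\frac12w^\intercal\Sigma_j^{-1}w)^{1/2}$. The last two terms of (2) add up to at least $t|d|^2/(2c_b)\ge(t/\gamma)\|d\|^2$. Since $v-d\le q_\ell$, the triangle and Cauchy–Schwarz inequalities give, at the minimizer,

$$\mathbb S_{j\ell}\le\big(\|v-\mu_j\|+\|d\|\big)^2\le\Big(\frac1{\alpha_j}+\frac\gamma t\Big)\Big(\alpha_j\|v-\mu_j\|^2+\frac t\gamma\|d\|^2\Big)\le\Big(\frac1{\alpha_j}+\frac\gamma t\Big)R_{j\ell}(\alpha).\qquad\square$$

## B PROOF OF LEMMA 3.2

The two coordinates play symmetric roles, so let $s=2$. Then $v_2=h_\ell+d_2$, and $u\ge0$ by (3).

Suppose $d_1=0$. Then $u_1=0$, and the second coordinate of $\mu_j-v=\Sigma_ju$ reads $h_j-h_\ell=d_2+\sigma_{h_j}^2u_2$. Assumption 7(a) gives $\epsilon\le c_b(u_2+|d|)$.

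Suppose $d_1>0$. Then $1\le\ell\le p-1$ and $v=q_\ell+d$, so $\Sigma_j^{-1}(\mu_j-q_\ell)=u+\Sigma_j^{-1}d$. The second coordinate of the left side is

$$\frac1{(1-\rho_j^2)\sigma_{h_j}}\Big(\frac{h_j-h_\ell}{\sigma_{h_j}}-\rho_j\frac{g_j-g_{\ell+1}}{\sigma_{g_j}}\Big).$$

Assumption 7(b) gives $\epsilon/\sqrt{c_b}\le u_2+|d|/c_a$.

Since $c_a<1<c_b$, both cases imply $u_2+|d|\ge\epsilon c_a/c_b$. $\square$

## C PROOF OF LEMMA 3.3

We use two standard results.

- *Danskin's theorem* [Danskin 1967]. Let $U$ be open and $V$ compact, and let $F$ and $\nabla_\alpha F$ be continuous on $U\times V$. If $F(\alpha,\cdot)$ has a unique minimizer $v$ in $V$, then $\min_VF$ is differentiable at $\alpha$, with gradient $\nabla_\alpha F(\alpha,v)$.
- *The Karush–Kuhn–Tucker (KKT) theorem* [Boyd and Vandenberghe 2004, §§5.2.3 and 5.5.3]. A differentiable convex program with finite value that satisfies Slater's condition has an optimal dual solution, and every optimal primal–dual pair satisfies stationarity and complementary slackness.

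Each $R_{j\ell}$ is an infimum of linear functions, so it is concave and upper semicontinuous. An optimal allocation therefore exists, and Lemma 3.1 at equal allocation gives $\tilde z>0$.

If $\alpha_j=0$, any $v\le q_\ell$ in (2) gives $R_{j\ell}(\alpha)=0$. If $\alpha_i=0$, take $j$ from Assumption 8 and $v=\mu_j$ to get $R_{j,i-1}(\alpha)=0$ or $R_{j,i}(\alpha)=0$. Thus every entry of $\tilde\alpha$ is positive, and we may work on the open positive orthant.

There, Danskin's theorem with $V=\{v:I_j(v)\le B\}$ shows that $R_{j\ell}$ is differentiable and that $\nabla R_{j\ell}(\tilde\alpha)\cdot\beta=F_{j\ell}(\beta,v_{j\ell})$. Slater's condition holds at equal allocation with $z=0$. The KKT theorem now gives complementary slackness, $\sum_{j,\ell}\lambda_{j\ell}=1$, and identity (4) with the budget multiplier $\nu$ in place of $\tilde z$. Setting $\beta=\tilde\alpha$ shows that $\nu=\tilde z$. $\square$

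## D PROOF OF THEOREM 4.1

### D.1 Proof of the Bounds in (7)

Write $t=t(\tilde\alpha)$ and $\theta_j=1/(1+\gamma\tilde\alpha_j/t)$. Lemma 3.1 states that

$$\theta_j\mathbb S_{j\ell}\le R_{j\ell}(\tilde\alpha)/\tilde\alpha_j\le\mathbb S_{j\ell}.$$

By (6), $\theta_j\tilde\alpha_jb\le\tilde z$. Hence $1-\theta_j=\gamma\theta_j\tilde\alpha_j/t\le\eta$, which proves (7).

### D.2 Proof that $\eta\to0$

Let $\pi_{j\ell}=\lambda_{j\ell}/\sum_{\ell'}\lambda_{j\ell'}$. Since $I_j(v_{j\ell})\le B$, the first part of (5) gives $\lambda_{j\ell}\ge\pi_{j\ell}\tilde z/B$. The second part then gives

$$\sum_{j,\ell}\pi_{j\ell}|d_{j\ell}|^2\le2pc_bB.\tag{9}$$

Fix $i\in\mathcal P$ and let $j\in\mathcal P^c(i)$. Constraint $(j,\ell^*(j))$ displaces $i$, say in coordinate $s$. Lemma 3.2, equation (3), and the bound $\tilde z\le B\tilde\alpha_j$ from Lemma 3.1 yield

$$\frac\epsilon\gamma\le u_s+|d_{j\ell^*(j)}|\le\Big(1+\frac B{c_a}\frac{\tilde\alpha_i}{\tilde z}\Big)|d_{j\ell^*(j)}|.$$

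Keeping only these constraints in (9), we obtain

$$\sum_{j\in\mathcal P^c(i)}\pi_{j\ell^*(j)}\le\frac{2pc_bB\gamma^2}{\epsilon^2}\Big(1+\frac B{c_a}\frac{\tilde\alpha_i}{\tilde z}\Big)^2.$$

Given any $N$, Assumption 9′ provides $N$ fixed systems that belong to $\mathcal P^c(i)$ from some stage on. For each of them, $\pi_{j\ell^*(j)}\to1$ by Definition 2.1. The left side thus has lower limit at least $N$ for every $N$, so $\tilde\alpha_i/\tilde z\to\infty$. Since $\mathcal P$ is finite, $\eta\to0$. $\square$

## E PROOF OF THEOREM 4.3

Put $n_k=\tilde\alpha_k/\tilde z$ and

$$E=\frac1{\tilde z}-\sum_j\frac1{\mathbb S_j}=\sum_in_i+\sum_j\Big(n_j-\frac1{\mathbb S_j}\Big).$$

By (8), every summand on the right is nonnegative. We also use the identity

$$R_{j\ell}(\alpha)/\alpha_j=I_j(v)+\tfrac12\,u\cdot d,\tag{10}$$

which follows by substituting (3) into (2).

### E.1 Upper Bound on the Pareto Allocations

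Suppose $\gamma/\sqrt m\le b/2$. Define $\beta_i=\sqrt m$ and $\beta_j=1/(\mathbb S_j-\gamma/\sqrt m)$. Lemma 3.1 gives $R_{j\ell}(\beta)\ge\mathbb S_{j\ell}/\mathbb S_j\ge1$. The rates are homogeneous of degree one, so normalizing $\beta$ shows that $1/\tilde z\le\sum_k\beta_k$. Since $\beta_j-1/\mathbb S_j\le2\gamma/(b^2\sqrt m)$,

$$0\le E\le(p+2\gamma/b^2)\sqrt m.\tag{11}$$

It follows that $1/\tilde z=\Theta(m)$ and $n_i=O(\sqrt m)$. By (8) and Theorem 4.1, $\tilde\alpha_j=\Theta(1/m)$ uniformly in $j$.

### E.2 Lower Bound on the Pareto Allocations

Fix $j\in\mathcal P^c(i)$ and put $\ell=\ell^*(j)$. Constraint $(j,\ell)$ is tight at every stage at which $j$ is present. By Theorem 4.1 and (8), $1/n_j$ converges both to $\mathbb S_{j\ell}$ and to $\mathbb S_j$. These numbers do not depend on the stage, so $\mathbb S_{j\ell}=\mathbb S_j$.

Now consider this constraint at any one stage. By (3), $u\ge0$, and $u_s>0$ only when $d_s>0$. For every $w\le q_\ell$, convexity therefore gives

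$$I_j(w)\ge I_j(v)+u\cdot(v-w)\ge I_j(v)+u\cdot d.$$

Taking the infimum over $w$ and subtracting (10) shows that $\mathbb S_j-1/n_j\ge\frac12u\cdot d$.

Every tight constraint has $|d|^2\le2c_b\tilde z/t(\tilde\alpha)$ by (2), and this bound tends to zero. Let $s$ be the coordinate in which $i$ is displaced. Beyond a stage that does not depend on $j$, Lemma 3.2 gives $u_s\ge\epsilon/(2\gamma)$. Also, (3) gives $d_s\ge c_au_sn_j/n_i$. Using $n_j\ge1/\mathbb S_j\ge1/B$, we find

$$n_j-\frac1{\mathbb S_j}=\frac{n_j}{\mathbb S_j}\Big(\mathbb S_j-\frac1{n_j}\Big)\ge\frac{c_au_s^2n_j^2}{2\mathbb S_jn_i}\ge\frac c{n_i},\qquad c:=\frac{c_a\epsilon^2}{8\gamma^2B^3}.$$

Summing over $j\in\mathcal P^c(i)$ and applying Assumption 9(c) gives $E\ge c\kappa m/n_i$. With (11), this shows that $n_i=\Theta(\sqrt m)$. Hence $\tilde\alpha_i=n_i\tilde z=\Theta(1/\sqrt m)$ and $\eta=\Theta(1/\sqrt m)$. $\square$

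## F PROOF OF THEOREM 4.4

We first show that Problem $\widetilde Q$ has only one optimal allocation. Let $\beta$ be any optimal allocation, which is positive by Lemma 3.3. Then $F_{j\ell}(\beta,v_{j\ell})\ge R_{j\ell}(\beta)\ge\tilde z$, and (4) forces equality throughout whenever $\lambda_{j\ell}>0$.

For such a constraint, $\beta$ and $\tilde\alpha$ have the same rate and the same minimizer $v$, hence the same $u$ and $d$. Equation (10) gives $\beta_j=\tilde\alpha_j$, and (3) then gives $\beta_i=\tilde\alpha_i$ for each displaced $i$. Applying (4) to coordinate vectors shows that every $j$ occurs in such a constraint and that every $i$ is displaced by one. Thus $\beta=\tilde\alpha$.

Next let $i\ne i'$ be Pareto systems. The positive definite quadratic $I_i(v)+I_{i'}(v')$ vanishes only at $(\mu_i,\mu_{i'})$, which lies outside the closed set $\{v'\le v\}$. Its infimum $a_{ii'}$ over that set is therefore positive, and it does not depend on $m$. Since $\eta\to0$, for all large $m$,

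$$R^{\mathrm{MCE}}_{ii'}(\tilde\alpha)\ge a_{ii'}\,t(\tilde\alpha)>\tilde z.$$

So $(\tilde\alpha,\tilde z)$ is feasible for Problem $Q$, and the two problems have the same value. Every optimal allocation for Problem $Q$ is then optimal for Problem $\widetilde Q$, and hence equals $\tilde\alpha$. $\square$

## G THE EXAMPLE FOR REMARK 1

Suppose that membership of $j$ in $\mathcal P^c(i)$ required only that $\ell^*(j)\in\{i-1,i\}$ and that, at every stage, *some* constraint $(j,\ell)$ with $\lambda_{j\ell}>0$ displace $i$. We show that the limit in Theorem 4.1 could then fail.

Take identity covariances, Pareto means $(0,3)$ and $(1,0)$, and $\mu_j=(2,2)$ for every non-Pareto system. Assumptions 5–8 hold, and

$$R_{j0}(\alpha)=\frac2{1/\alpha_j+1/\alpha_1},\qquad R_{j1}(\alpha)=\frac{1/2}{1/\alpha_j+1/\alpha_2},\qquad R_{j2}(\alpha)=4R_{j1}(\alpha).$$

Averaging an optimal dual solution over permutations of $\mathcal P^c$, we may take $\lambda_{j\ell}=\lambda_\ell$ for all $j$. The constraints with $\ell=2$ are slack, so $\lambda_2=0$. Those with $\ell=0$ displace only system 1, and those with $\ell=1$ displace only system 2. By (4), both $\lambda_0$ and $\lambda_1$ are positive.

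With $n_k=\tilde\alpha_k/\tilde z$, tightness gives $1/n_j+1/n_1=2$ and $1/n_j+1/n_2=1/2$, so $1/n_1>3/2$. Stationarity in $\alpha_1$ reads $m\lambda_0/(2n_1^2)=\tilde z$. Hence

$$m\lambda_0<\tilde z\le\min_j\tilde\alpha_j/2\le1/(2m).$$

Since $m(\lambda_0+\lambda_1)=1$, we get $\lambda_0/\lambda_1\to0$, and phantom 1 is primary for every $j$.

Under the looser reading, then, $\mathcal P^c(1)=\mathcal P^c(2)=\mathcal P^c$, and all of Assumption 9 holds. Yet at every stage,

$$R_{j0}(\tilde\alpha)/\tilde\alpha_j=R_{j1}(\tilde\alpha)/\tilde\alpha_j\le\tfrac12<2=\mathbb S_{j0}.$$

Under Definition 2.1, $\mathcal P^c(1)$ is empty, so the example is excluded.
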